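# Fundamental limitations of the input-to-input gain for banks of local detectors in stable LTI systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The input-to-input gain (IIG) is the largest energy of a fault that, under some unit-energy disturbance, does not raise the residual energy above its fault-free value. This paper asks when non-communicating detectors, each reading only some of the sensors, can match the optimal IIG of a central detector. We consider stable LTI plants and filters, disturbances that cannot be decoupled at any frequency, and fault channels that each detector can stably invert. The answer is governed by zeros that depend jointly on the plant and on the wiring of sensors to detectors. If none lies on the imaginary axis or at infinity, local detectors lose nothing. For the fault energy admitted before the first alarm, the right half-plane must also be free of them. In either case, one such zero makes the loss unbounded over disturbance models. When every detector reads more sensors than there are faults, we determine exactly which wirings lose nothing for generic plants. The infinite-horizon criterion is the Lovász–Whiteley partition inequality of scene analysis, and the real-time criterion is a new, stronger inequality. Both yield the least number of detectors needed.

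## I. INTRODUCTION

A model-based fault detector has to respond to faults in the presence of disturbances. This is usually measured by ratios such as $\mathcal H_\infty/\mathcal H_-$ [1], for which the optimal central detector is obtained by whitening the disturbance [2], [3]. Starting from the output-to-output gain of stealthy attacks [4], Dong, Zhang, Nguyen and Teixeira [5] proposed the IIG as an alternative. For one given detector with scalar signals, they bounded it below by four times a squared $\mathcal H_\infty$ norm. They then bounded that norm through non-minimum phase (NMP) zeros, in the manner of [6].

In a large plant, no detector reads every sensor. Distributed schemes typically compensate by exchanging estimates [7]. The IIG suggests that this exchange may be unnecessary. Suppose that detector $i$ has the residual $f+r_i^0$, where $f$ is the fault and $r_i^0$ is due to the disturbance. The fault changes the residual energy by $\|f\|^2+2\langle f,r_i^0\rangle$, which is *affine* in the disturbance. If the signals $r_i^0$ nearly sum to zero, one of these changes must be positive, however large each $r_i^0$ is. Several poor detectors may therefore form a very good bank without exchanging anything. We ask which wirings of sensors to detectors allow such a bank to match a central detector.

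The answer draws on two lines of work. The first concerns parity relations [8] and structural obstructions such as decentralized fixed modes [9]. The second is scene analysis, or affine rigidity [10], which asks whether data that are linear on each set of a family must be linear globally. For generic data, this is decided by theorems of Lovász [11] and Whiteley [12]; see [13] for algorithms and [14] for recent developments. The exceptional configurations are traditionally studied through pure conditions [15]. A transfer function, however, traces a whole complex curve of configurations. We therefore need to know when the exceptional set has codimension at least two. We have found no earlier criterion for this, and no earlier study of the IIG of a detector bank.

Under Assumptions 1 and 2 below, the paper makes three contributions. (1) *Limitations of local detectors*: we introduce the zeros of an architecture and derive lower bounds on the IIG that no choice of stable LTI filters can avoid (Theorem 1). (2) *Dichotomy*: according to the location of these zeros, an architecture either matches the central detector for every disturbance model or is worse by an arbitrarily large factor for some (Theorem 2). (3) *Combinatorial characterization*: for detectors that read more sensors than there are faults, we give necessary and sufficient partition conditions for the first alternative to hold for generic plants (Theorem 3).

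**Notation:** The norm $\|\cdot\|$ is that of $\mathcal L_2[0,\infty)$, $\|\cdot\|_T$ is that of $\mathcal L_2[0,T]$, and $|\cdot|$ is the Euclidean norm or the size of a set. The space $\mathcal L_{2e}$ contains the locally square-integrable signals. We write $\overline{\mathbb C}_0$ for the imaginary axis and $\overline{\mathbb C}_+$ for the closed right half-plane, both including $\infty$. Real rational matrices without poles in these sets form $\mathcal{RL}_\infty$ and $\mathcal{RH}_\infty$, respectively, with norm $\|\cdot\|_\infty$. The zero-state response of $G$ to $u$ is $G[u]$, and $G^\sim(s)=G(-s)^\top$. The rows of a matrix $F$ indexed by $J$ form $F_J$. The empty set has infinite codimension.

## II. PROBLEM FORMULATION

This section describes the detector bank, defines its two gains, and states the question.

### A. Banks of local detectors

Consider a plant with $p$ sensors and $k$ fault inputs,

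$$y=G_f[f]+G_d[d],\qquad G_f,\,G_d\in\mathcal{RH}_\infty. \tag{1}$$

An *architecture* is a list $\mathcal S=(S_1,\dots,S_m)$ of sets with union $\{1,\dots,p\}$. Detector $i$ reads the sensors in $S_i$, which are selected by the matrix $E_i$. It applies a filter $Q_i\in\mathcal{RH}_\infty$ of any order and output dimension. Its residual is

$$r_i=Q_iE_i[y]=r_i^0+\mathbb T_i[f],$$

where $r_i^0=Q_iE_iG_d[d]$ and $\mathbb T_i=Q_iE_iG_f$. We call $Q=(Q_1,\dots,Q_m)$ a *bank*.

**Assumption 1.** $G_d(s)$ has full row rank for all $s\in\overline{\mathbb C}_0$.

**Assumption 2.** Each $E_iG_f(s)$ has full column rank for all $s\in\overline{\mathbb C}_+$.

Assumption 1 excludes disturbance decoupling. Assumption 2 says that, without disturbances, each detector could stably reconstruct the fault. The limitations found below are thus not caused by transmission zeros of the fault channels.

### B. Input-to-input gain of a bank

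Following [5, Definition 1], a detector notices a fault when its residual energy exceeds the fault-free value. A bank raises an alarm when any of its members does. Its IIG is

$$\Gamma(Q)=\sup\big\{\|f\|^2:\ f\in\mathcal L_{2e},\ \|d\|\le1,\ \|r_i\|\le\|r_i^0\|\ \ \forall i\big\}. \tag{2}$$

For $m=1$, this is the IIG of [5]. In (2), an alarm counts however late it comes. We therefore also consider the *real-time IIG*, the fault energy that can enter before the first alarm:

$$\Gamma_+(Q)=\sup\big\{\|f\|_T^2:\ T>0,\ f\in\mathcal L_{2e},\ \|d\|\le1,\ \|r_i\|_t\le\|r_i^0\|_t\ \ \forall i,\ \forall t\le T\big\}. \tag{3}$$

The infima of (2) and (3) over all banks with architecture $\mathcal S$ are denoted by $\Gamma(\mathcal S)$ and $\Gamma_+(\mathcal S)$.

### C. Problem statement

The *central* architecture has one detector, which reads every sensor.

**Definition 1** (Lossless architectures). Given $G_f$, an architecture $\mathcal S$ is *lossless* if $\Gamma(\mathcal S)$ equals its central value for every $G_d$ satisfying Assumption 1. It is *real-time lossless* if the same holds for $\Gamma_+(\mathcal S)$.

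We address two problems:

1. For a given $G_f$, decide whether an architecture has these properties, and identify the obstruction when it does not.
2. For generic $G_f$, decide this from the sets $S_i$ alone.

## III. MAIN RESULTS

### A. Zeros of an architecture and their limitations

We use three standard facts [16], [17].

- If $G\in\mathcal{RH}_\infty$ has full column rank on $\overline{\mathbb C}_+$, then $UG=\begin{bmatrix}I\\0\end{bmatrix}$ for some $U$ with $U,U^{-1}\in\mathcal{RH}_\infty$. In particular, $G$ has a stable left inverse.
- For each $G\in\mathcal{RL}_\infty$, there is a scalar inner function $b\in\mathcal{RH}_\infty$ with $bG\in\mathcal{RH}_\infty$.
- Under Assumption 1, $G_d=G_oV$ with $G_o,G_o^{-1},V\in\mathcal{RH}_\infty$ and $VV^\sim=I$.

Let $H=G_o^{-1}G_f$ be the whitened fault channel, and put

$$\rho=\sup_{f\in\mathcal L_2}\frac{\|f\|}{\|H[f]\|},\qquad \rho_+=\sup_{T>0,\ f\in\mathcal L_2}\frac{\|f\|_T}{\|H[f]\|_T}.$$

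Both are finite, because $H$ has a stable left inverse. For scalar signals, $\rho=\rho_+=\|G_d/G_f\|_\infty$, and $4\rho^2$ is the bound of [5, Theorem 1]. The following description of these numbers is classical.

**Lemma 1** (Left inverses). *Let Assumptions 1 and 2 hold. There is $L\in\mathcal{RL}_\infty$ with $LG_f=I$ and $\|LG_d\|_\infty=\rho$. For each $\varepsilon>0$, there is $L\in\mathcal{RH}_\infty$ with $LG_f=I$ and $\|LG_d\|_\infty\le\rho_++\varepsilon$.*

*Proof.* If $KH=I$, then $L=KG_o^{-1}$ satisfies $LG_f=I$ and $\|LG_d\|_\infty=\|K\|_\infty$. The first claim follows with $K=(H^\sim H)^{-1}H^\sim$.

For the second, we use the Toeplitz corona theorem [18]: if multiplication by a bounded analytic matrix function $\Phi$ on $\mathcal H_2$ satisfies $M_\Phi M_\Phi^*\ge c^{-2}I$, then $\Phi$ has an analytic right inverse of norm at most $c$. Take $\Phi=H^\top$. On signals supported in $[0,T]$, time reversal turns $M_\Phi^*$ into $H$ acting on $[0,T]$. The hypothesis therefore holds with $c=\rho_+$, and $H$ has an analytic left inverse $K$ with $\|K\|_\infty\le\rho_+$.

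Pass to the unit disc, and symmetrize $K$ so that its coefficients are real. Since $H$ is uniformly continuous, $K(r\zeta)H(\zeta)\to I$ uniformly as $r\uparrow1$. For $r$ near $1$ and a sufficiently long Taylor polynomial $K_1$ of $K(r\zeta)$, the matrix $(K_1H)^{-1}K_1$ is a stable rational left inverse of norm at most $\rho_++\varepsilon$. ∎

For $F\in\mathbb C^{p\times k}$, consider the linear equations

$$E_iz=E_iFa_i,\qquad i=1,\dots,m, \tag{4}$$

in $z\in\mathbb C^p$ and $a_1,\dots,a_m\in\mathbb C^k$. They say that the output $z$ appears to detector $i$ as the fault $a_i$. The solutions with all $a_i$ equal form a $k$-dimensional space and are called *trivial*.

**Definition 2** (Zeros of an architecture). Let $\Delta(\mathcal S)$ be the algebraic set of all $F$ for which (4) has a nontrivial solution. A point $s\in\overline{\mathbb C}_+$ is a *zero of the architecture* if $G_f(s)\in\Delta(\mathcal S)$. It is an *NMP zero* if $s\notin\overline{\mathbb C}_0$.

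**Theorem 1** (Performance limitations). *Under Assumptions 1 and 2, every bank satisfies*

$$\Gamma(Q)\ge4\rho^2,\qquad \Gamma_+(Q)\ge4\rho_+^2. \tag{5}$$

*Moreover, let $s_0\in\overline{\mathbb C}_+$, and let $(z,a_1,\dots,a_m)$ solve (4) for $F=G_f(s_0)$, with $z\ne0$. Then, for every $u\in\mathbb C^k$,*

$$\Gamma_+(Q)\ \ge\ \frac{|u|^2}{|G_o(s_0)^{-1}z|^2+\|H\|_\infty^2\sum_{i=1}^m|a_i-u|^2}. \tag{6}$$

*If $s_0\in\overline{\mathbb C}_0$, the same bound holds for $\Gamma(Q)$.*

*Proof.* See the Appendix. ∎

The factor $4$ in (5) comes from the sign reversal of the residual used in [5]. For trivial solutions, (6) adds nothing to (5). At a zero, a small disturbance may appear to all detectors as nearly the same large fault, and (6) is then large. The next theorem shows that there is no other obstruction.

**Theorem 2** (Dichotomy). *Let Assumption 2 hold.*

*(i) If the architecture has no zero in $\overline{\mathbb C}_0$, then $\Gamma(\mathcal S)=4\rho^2$ for every $G_d$ satisfying Assumption 1. If it has no zero in $\overline{\mathbb C}_+$, then also $\Gamma_+(\mathcal S)=4\rho_+^2$.*

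*(ii) If it has a zero $s_0\in\overline{\mathbb C}_+$, then for every $M$ there is a $G_d$ with a stable inverse such that $\rho=\rho_+=1$ and $\Gamma_+(\mathcal S)\ge M$. If $s_0\in\overline{\mathbb C}_0$, then $\Gamma(\mathcal S)\ge M$ as well.*

*Proof.* See the Appendix. ∎

The central architecture has no zeros, so its values are $4\rho^2$ and $4\rho_+^2$. Hence an architecture is lossless exactly when it has no zero in $\overline{\mathbb C}_0$. It is real-time lossless exactly when it has no NMP zero either. The proof of (i) writes a near-optimal central fault estimator as the average of local ones.

**Remark 1** (The alarm rule). The upper bounds use only the sum of the $m$ energy inequalities. All results therefore hold unchanged if the residuals are stacked into one vector and tested as in [5].

It is essential, however, that the reference level is the fault-free energy. For ergodic disturbances, its long-run rate can be estimated from fault-free data, but we do not analyze errors in that estimate. With fixed worst-case thresholds, the conclusion fails. To see this, let $y_\ell=f+d_\ell$ for $\ell=1,\dots,p$. A detector that reads $q$ sensors and never raises a false alarm must miss every fault with $\|f\|^2\le1/q$ when $d=0$. The central test $\|y\|>1$ catches every fault with $\|f\|^2>4/p$.

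### B. Combinatorial analysis

From now on, $|S_i|>k$ for all $i$. For a partition $\Pi$ of the detectors and a block $B\in\Pi$, let $S_B=\bigcup_{i\in B}S_i$. Define

$$e(\Pi)=\sum_{B\in\Pi}(|S_B|-k)-(p-k),\qquad \mu(\Pi)=\max_{|J|=k}\big|\{B\in\Pi:J\subseteq S_B\}\big|.$$

The excess $e(\Pi)$ compares the number of parity relations available inside the blocks with the number available centrally. The quantity $\mu(\Pi)$ is the largest number of blocks that have $k$ sensors in common. Consider the conditions

$$e(\Pi)\ge0\quad\text{for every }\Pi, \tag{C1}$$

$$e(\Pi)\ge\max\{1,\ \mu(\Pi)-1\}\quad\text{for every }\Pi\text{ with at least two blocks}. \tag{C2}$$

**Lemma 2** (Codimension of the exceptional set). *Let $|S_i|>k$ for all $i$. Then $\operatorname{codim}\Delta(\mathcal S)\ge1$ if and only if (C1) holds, and $\operatorname{codim}\Delta(\mathcal S)\ge2$ if and only if (C2) holds.*

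*Proof.* See the Appendix. ∎

The first equivalence is a form of the Lovász–Whiteley theorem [11]–[13]. The second is the new one, and our argument proves both together.

**Theorem 3** (Generically lossless architectures). *Let $|S_i|>k$ for all $i$, and fix $n\ge1$. Among the real realizations $(A,B_f,C,D_f)$ of order $n$ with $A$ Hurwitz, those whose transfer matrix $G_f$ satisfies Assumption 2 form an open and dense set $\mathcal P_n$.*

*(i) If (C1) holds, $\mathcal S$ is lossless on an open and dense subset of $\mathcal P_n$. Otherwise, it is lossless for no plant in $\mathcal P_n$.*

*(ii) If (C2) holds, $\mathcal S$ is real-time lossless on an open and dense subset of $\mathcal P_n$. Otherwise, it has an NMP zero on a nonempty open subset of $\mathcal P_n$, and is not real-time lossless there.*

*Proof.* See the Appendix. ∎

**Corollary 1** (Single fault). *Let $k=1$ and $|S_i|\ge2$, and join two detectors when they share a sensor. Then (C1) holds if and only if this graph is connected. Condition (C2) holds if and only if the graph is still connected after any one sensor is discarded.*

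*Proof.* Equations (4) can be solved for $z$ exactly when $a_i=a_{i'}$ whenever $i$ and $i'$ share a sensor $\ell$ with $F_\ell\ne0$. Thus $F\in\Delta(\mathcal S)$ exactly when the graph is disconnected after the sensors with $F_\ell=0$ are discarded. Apply Lemma 2. ∎

**Corollary 2** (Least number of detectors). *Let $k<q<p$. Among architectures with $k<|S_i|\le q$, the least numbers of detectors for which (C1) and (C2) can hold are, respectively,*

$$\left\lceil\frac{p-k}{q-k}\right\rceil\qquad\text{and}\qquad\left\lceil\frac{p-k+1}{q-k}\right\rceil .$$

*Proof.* Since $q<p$, we have $m\ge2$, and the partition into singletons gives both lower bounds.

For (C1), cover the sequence $(1,\dots,p)$ by windows of length $q$, consecutive windows overlapping in $k$ entries and the last one possibly shorter. If $\det F_J\ne0$ for each overlap $J$, then (4) has only trivial solutions.

For (C2), do the same with $(1,\dots,p,1)$. The overlaps are distinct and avoid sensor $1$. Let $F\in\Delta(\mathcal S)$, so that at least one overlap is singular. If exactly one overlap $J$ is singular, the $a_i$ of a nontrivial solution take two values, whose difference lies in the kernel of $F_{J\cup\{1\}}$. Otherwise, two distinct irreducible determinants vanish. Both cases have codimension two, and Lemma 2 applies. ∎

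Thus, with suitable wiring, generic real-time losslessness costs at most one additional detector.

## IV. NUMERICAL EXAMPLES

Let $k=1$, $S_1=\{1,2\}$, $S_2=\{2,3\}$ and $g(s)=(s-\tau)/(s+1)$, and consider

$$y_1=f+d_1+31d_2,\qquad y_2=g[f+d_1]+d_3,\qquad y_3=f+d_1+29d_2 .$$

Here $G_d$ has a stable inverse and $H=(1,0,0)^\top$, so both central values equal $4$. None of $G_f$, $G_d$, $E_iG_f$ and $E_iG_d$ loses rank in $\overline{\mathbb C}_+$. The architecture nevertheless has a zero at $s=\tau$ when $\tau\ge0$.

For $|\tau|\le1$, Theorem 2 applied to one detector alone gives the optimal IIG $4+4/(\alpha^{-2}+\tau^2)$, with $\alpha=31$ or $29$. At $|\tau|=0.04$, both values exceed $1400$. For $\tau<0$, however, the two residuals

$$r_1=-29y_1+30g^{-1}[y_2],\qquad r_2=31y_3-30g^{-1}[y_2]$$

have unit fault gain and average $f+d_1$. Together they attain the value $4$.

For $\tau\ge0$, take $z=(31,0,29)^\top$, $a_1=31$, $a_2=29$ and $u=30$ in (6). The bound is $900/3=300$. With Theorem 2, this gives the following values.

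| | $\tau<0$ | $\tau=0$ | $\tau>0$ |
|---|---|---|---|
| $\Gamma(\mathcal S)$ | $4$ | $\ge300$ | $4$ |
| $\Gamma_+(\mathcal S)$ | $4$ | $\ge300$ | $\ge300$ |

Adding the detector $\{1,3\}$ removes the zero and restores the value $4$ in every entry.

For $k=2$, the next table compares three architectures with four detectors.

| $p$ | Sensor sets | (C1) | (C2) |
|---|---|---|---|
| 6 | 123, 345, 156, 246 | holds | fails |
| 5 | 123, 124, 125, 345 | holds | fails |
| 5 | 123, 234, 345, 145 | holds | holds |

The first is generically lossless, although no two detectors share enough sensors to determine a fault. Its partition into singletons has $e=0$. The second has $e(\Pi)\ge1$ for all partitions with at least two blocks, but its singletons give $e=1$ and $\mu=3$. The term $\mu(\Pi)-1$ in (C2) therefore cannot be dropped. The third is the construction of Corollary 2.

## V. CONCLUSIONS

Under Assumptions 1 and 2, local detectors match the central IIG for all disturbance models exactly when their architecture has no zeros on the extended imaginary axis. In real time, its NMP zeros are an obstruction as well. When each detector reads more sensors than there are faults, two partition inequalities decide whether these zeros are generically absent. The exact real-time gain of an architecture with zeros, and the effect of inexact reference levels, remain open.

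## APPENDIX

The next lemma formalizes a two-stage fault. In the first stage, the fault cancels the disturbance, so that every residual energy falls behind its reference level. The second stage uses up this margin. The device of superposing widely separated signals is taken from Megretski and Treil [19].

**Lemma 3** (Two-stage faults). *Let Assumption 1 hold, and fix a bank $Q$. For $f,w\in\mathcal L_2$, put $y^0=G_o[w]$, $y=y^0+G_f[f]$ and*

$$\sigma_i(t)=\|Q_iE_i[y]\|_t^2-\|Q_iE_i[y^0]\|_t^2 .$$

*Let $\kappa_i\ge0$. If $\sigma_i(t)\le\kappa_i\|\mathbb T_i\|_\infty^2$ for all $i$ and all $t\le T$, and $\Gamma_+(Q)$ is finite, then*

$$\|f\|_T^2\le\Gamma_+(Q)\Big(\|w\|^2+\|H\|_\infty^2\sum_i\kappa_i\Big). \tag{7}$$

*If instead the inequalities for $\sigma_i$ hold at $t=\infty$ and $\Gamma(Q)$ is finite, then (7) holds with $\|f\|$ and $\Gamma(Q)$.*

*Proof.* Detectors with $\mathbb T_i=0$ never raise an alarm and are ignored. Fix $\varepsilon>0$. Choose $h_i\in\mathcal L_2$ with $\|h_i\|^2=\kappa_i+\varepsilon$ and $\|\mathbb T_i[h_i]\|^2>\kappa_i\|\mathbb T_i\|_\infty^2$. Let $h$ be the sum of delayed copies of the $h_i$. Cross terms vanish as the delays move apart, so we can arrange

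$$\|h\|^2\le\sum_i\kappa_i+(m+1)\varepsilon,\qquad \|\mathbb T_i[h]\|^2>\kappa_i\|\mathbb T_i\|_\infty^2 . \tag{8}$$

Take a scalar inner $b$ with $bV^\sim\in\mathcal{RH}_\infty$. Set $f'=b[h]$ and $d'=-bV^\sim H[h]$. Then $G_f[f']+G_d[d']=0$ and $\|d'\|\le\|H\|_\infty\|h\|$.

Let $\hat d\in\mathcal L_2(\mathbb R)$ be the result of applying the Fourier multiplier $V^\sim$ to $w$. Then $\|\hat d\|=\|w\|$, and $V$ maps $\hat d$ to $w$. Let $f_\theta$ be $f$ delayed by $\theta$. Let $d_\theta(t)=\hat d(t-\theta)$ for $t\ge\theta/2$, and $d_\theta(t)=0$ earlier. As $\theta\to\infty$, the discarded part of $\hat d$ tends to zero, so $G_d[d_\theta]-y^0(\cdot-\theta)\to0$ in $\mathcal L_2$.

Apply the inputs $f'+f_\theta$ and $d'+d_\theta$. Up to time $\theta/2$, all residuals are zero. The energy of $\mathbb T_i[f']$ after $\theta/2$ tends to zero. Hence, uniformly in $t\in[\theta/2,\infty]$,

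$$\|r_i\|_t^2-\|r_i^0\|_t^2=\sigma_i(t-\theta)-\|\mathbb T_i[h]\|^2+o(1),$$

where $\sigma_i=0$ at negative times. For large $\theta$, (8) makes this negative for $t\le\theta+T$, or for $t=\infty$ in the second case.

The fault energy on that horizon is at least $\|f\|_T^2-o(1)$, or $\|f\|^2-o(1)$, respectively. The disturbance energy is at most $\|w\|^2+\|H\|_\infty^2\|h\|^2+o(1)$. The no-alarm inequalities are homogeneous in the inputs, so (7) follows on letting $\theta\to\infty$ and then $\varepsilon\to0$. ∎

### Proof of Theorem 1

We may assume that the gain in question is finite. Given $f\in\mathcal L_2$, let $w=-\frac12H[f]$ on $[0,T]$ and $w=0$ afterwards. Then $y=-y^0$ on $[0,T]$. Lemma 3 with $\kappa_i=0$ gives $4\|f\|_T^2\le\Gamma_+(Q)\|H[f]\|_T^2$. The same argument with $T=\infty$ applies to $\Gamma(Q)$. This proves (5).

For (6), choose complex scalar signals $\varphi_n$ of unit norm, supported in $[0,T_n]$, such that

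$$\|G[x\varphi_n]-G(s_0)x\varphi_n\|_{T_n}\to0 \tag{9}$$

for every $G\in\mathcal{RH}_\infty$ and every vector $x$. For finite $s_0$, normalize $e^{s_0t}$ on $[0,n]$. The transients have bounded energy before normalization, which gives (9). For $s_0=\infty$, take $e^{jnt}$ on $[0,1]$. When $s_0\in\overline{\mathbb C}_0$, the spectrum of $\varphi_n$ concentrates at $s_0$. In that case, Parseval's identity gives (9) even in the norm of $[0,\infty)$.

Put $x=G_o(s_0)^{-1}z$, $f=u\varphi_n$ and $w=-x\varphi_n$. By (4) and (9),

$$E_iy=E_iG_f[(u-a_i)\varphi_n]+o(1).$$

All operators are real, so this also holds for the real parts of the signals. For those, and for $t\le T_n$,

$$\sigma_i(t)\le\|Q_iE_i[\operatorname{Re}y]\|_{T_n}^2\le\|\mathbb T_i\|_\infty^2\,\|\operatorname{Re}((u-a_i)\varphi_n)\|^2+o(1),$$

while $\sigma_i=0$ if $\mathbb T_i=0$. Lemma 3 yields

$$\|\operatorname{Re}(u\varphi_n)\|^2\le\Gamma_+(Q)\Big(\|\operatorname{Re}(x\varphi_n)\|^2+\|H\|_\infty^2\sum_i\|\operatorname{Re}((u-a_i)\varphi_n)\|^2+o(1)\Big).$$

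Adding the same inequality for the imaginary parts and letting $n\to\infty$ gives (6). For $s_0\in\overline{\mathbb C}_0$, the argument applies at $t=\infty$ and bounds $\Gamma(Q)$. ∎

### Proof of Theorem 2

*(i)* Say that a transfer matrix is *local to $i$* if its columns outside $S_i$ vanish. By Assumption 2, there is $K_i\in\mathcal{RH}_\infty$, local to $i$, with $K_iG_f=I$. The matrix $P_i=E_i(I-G_fK_i)$ is also local to $i$, and $P_iG_f=0$. Let $\bar K=\frac1m\sum_iK_i$.

Suppose that $s$ is not a zero, that $P_i(s)z=0$ for all $i$, and that $\bar K(s)z=0$. Then $a_i=K_i(s)z$ solves (4), so the $a_i$ are equal. Their average is zero, and hence $z=0$. The matrix obtained by stacking $\bar K,P_1,\dots,P_m$ thus has full column rank at $s$.

It follows that this matrix has a left inverse $[X_0\ X_1\cdots X_m]$ over $\mathcal R$. Here $\mathcal R=\mathcal{RL}_\infty$ in the first case and $\mathcal R=\mathcal{RH}_\infty$ in the second. Multiplying $X_0\bar K+\sum_iX_iP_i=I$ on the right by $G_f$ shows that $X_0=G_f$.

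Take $L$ over $\mathcal R$ from Lemma 1, and define $L_i=K_i+mLX_iP_i$. Then $L_i$ is local to $i$, and

$$L_iG_f=I,\qquad \frac1m\sum_iL_i=\bar K+L(I-G_f\bar K)=L. \tag{10}$$

In the second case, choose $Q_iE_i=L_i$. If there is no alarm at time $T$, then

$$\|f\|_T^2+2\langle f,L_iG_d[d]\rangle_T\le0\quad\text{for all }i.$$

Averaging and using (10) gives $\|f\|_T\le2\|LG_d\|_\infty\le2(\rho_++\varepsilon)$.

In the first case, take a scalar inner $b$ that makes every $bL_i$ stable, and choose

$$Q_iE_i=\begin{bmatrix}bL_i\\ \varepsilon K_i\end{bmatrix}.$$

The second block of $r_i-r_i^0$ is $\varepsilon f$, so every $f$ admissible in (2) lies in $\mathcal L_2$. By Parseval's identity, the averaged constraints read

$$(1+\varepsilon^2)\|f\|^2+2\big\langle f,(L+\varepsilon^2\bar K)G_d\,d\big\rangle\le0,$$

where the transfer matrices act as Fourier multipliers. Hence $\|f\|\le2\rho+2\varepsilon^2\|\bar KG_d\|_\infty$.

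In both cases, let $\varepsilon\to0$ and combine with (5).

*(ii)* Let $(z,a_1,\dots,a_m)$ be a nontrivial solution of (4) at $s_0$. Then $z$ is not in the range of $G_f(s_0)$, for otherwise Assumption 2 would make the $a_i$ equal.

Choose a stable matrix $\begin{bmatrix}L\\N\end{bmatrix}$ with a stable inverse such that $LG_f=I$ and $NG_f=0$. Then $N(s_0)z\ne0$, so $XN(s_0)z\ne0$ for some real constant matrix $X$ with $k$ rows. For real $\lambda$, set

$$G_d=\begin{bmatrix}L+\lambda XN\\N\end{bmatrix}^{-1},\qquad u_\lambda=(L+\lambda XN)(s_0)\,z .$$

We may take $G_o=G_d$. Then $H=\begin{bmatrix}I\\0\end{bmatrix}$ and $\rho=\rho_+=1$. Apply (6) with $u=-u_\lambda$ to the solution with components $z-G_f(s_0)u_\lambda$ and $a_i-u_\lambda$. The bound becomes

$$\frac{|u_\lambda|^2}{|N(s_0)z|^2+\sum_i|a_i|^2},$$

which tends to infinity with $\lambda$. ∎

### Proof of Lemma 2

Replacing the detectors of each block $B\in\Pi$ by the single set $S_B$ gives a *merged* architecture. Its solutions of (4) are the original solutions that are constant on the blocks. Its exceptional set is therefore contained in $\Delta(\mathcal S)$. It also inherits (C1) or (C2). Below, $e$ and $\mu$ refer to the partition into singletons.

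The left kernel of the system (4) is

$$\mathcal W=\Big\{W=(w_1,\dots,w_m):\ w_i\in\mathbb C^p,\ \operatorname{supp}w_i\subseteq S_i,\ w_i^\top F=0,\ \sum_iw_i=0\Big\}.$$

The system has $p+mk$ unknowns and $\sum_i|S_i|$ equations. Its solution space thus has dimension $k-e+\dim\mathcal W$, and

$$F\in\Delta(\mathcal S)\iff\dim\mathcal W\ge e+1. \tag{11}$$

*Necessity.* After merging, we may assume that the violating partition consists of $m\ge2$ singletons.

If $e<0$, then (11) holds for every $F$.

If $e=0$, imposing $a_1=0$ makes (4) a square system, and every nonzero solution is nontrivial. The determinant is homogeneous of degree $(m-1)k>0$ in $F$. Hence $\Delta(\mathcal S)$ contains a hypersurface.

If $e\le\mu-2$, let $J$ be a set of $k$ sensors contained in $\mu$ of the $S_i$. On the hypersurface $\det F_J=0$, there is $v\ne0$ supported in $J$ with $v^\top F=0$. Take $w_i=x_iv$ for those $\mu$ detectors, with $\sum_i x_i=0$, and $w_i=0$ for the others. This gives $\dim\mathcal W\ge\mu-1\ge e+1$, so the hypersurface lies in $\Delta(\mathcal S)$.

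*Sufficiency.* Put $\nu=0$ when assuming (C1), and $\nu=1$ when assuming (C2). We use induction on $m$. For $m=1$, the set $\Delta(\mathcal S)$ is empty. Let $m\ge2$, so that $e\ge\nu$. Suppose that $\Delta(\mathcal S)$ contains an irreducible variety $Y$ of codimension $\nu$.

*Step 1: a general point.* Choose a smooth point $F\in Y$ such that:

- (a) the rank of the system (4) is constant on $Y$ near $F$;
- (b) $F$ is not exceptional for any architecture obtained by merging two detectors;
- (c) $F_J$ has rank $\min\{|J|,k\}$ whenever $|J|\ne k$.

Each requirement removes a proper closed subset of $Y$. For (b), this is the induction hypothesis. For (c), the excluded sets have codimension at least two.

Fix a nontrivial solution $(z,a_1,\dots,a_m)$ at $F$. By (b), the $a_i$ are pairwise distinct.

*Step 2: a normal vector.* As in rigidity theory, we pair the left kernel with this solution. Define

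$$\Lambda(W)=\sum_iw_ia_i^\top\in\mathbb C^{p\times k},\qquad W\in\mathcal W.$$

By (a), the solution extends smoothly along any curve in $Y$ through $F$. Differentiating (4) gives $E_i(\dot z-F\dot a_i)=E_i\dot Fa_i$. Pairing with $W$ gives $\sum_iw_i^\top\dot Fa_i=0$. Thus $\Lambda(W)$ annihilates the tangent space of $Y$, and

$$\dim\Lambda(\mathcal W)\le\nu. \tag{12}$$

*Step 3: splitting.* For $u\in\mathbb C^k$, let $W_u$ have the components $(a_i^\top u)w_i$. Then $W_u\in\mathcal W$ if and only if $\Lambda(W)u=0$.

Suppose that a subspace of $\mathcal W$ is invariant under $W\mapsto W_u$. By polynomial interpolation, it is closed under restricting $W$ to a level set of $i\mapsto a_i^\top u$. For each of its elements, the $w_i$ therefore sum to zero on every level set. For general $u$, the level sets are singletons. Consequently, a subspace that is invariant for all $u$ is zero.

By (11) and (12), $\dim\ker\Lambda\ge e+1-\nu\ge1$. So $\ker\Lambda$ is not invariant for all $u$, and there is $W\in\ker\Lambda$ for which $u\mapsto\Lambda(W_u)$ is not identically zero. For $\nu=0$, this contradicts (12) and finishes the proof.

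*Step 4: the normal vector has rank one.* Let $\nu=1$, and write $\Lambda(\mathcal W)=\mathbb C\Lambda_0$. For the $W$ just found, $\Lambda(W_u)=\beta(u)\Lambda_0$ with a nonzero linear form $\beta$. The vector

$$\Lambda(W_u)u'=\sum_i(a_i^\top u)(a_i^\top u')\,w_i$$

is symmetric in $u$ and $u'$. Hence $\beta(u)\Lambda_0u'=\beta(u')\Lambda_0u$, which forces $\Lambda_0=vc^\top$ with $v\ne0$ and $c\ne0$.

For any $W\in\mathcal W$, we have $F^\top\Lambda(W)=0$. Moreover, by (4), the $\ell$th diagonal entry of $\Lambda(W)F^\top$ is

$$\sum_i(w_i)_\ell\,F_\ell a_i=z_\ell\sum_i(w_i)_\ell=0 .$$

With $J=\operatorname{supp}v$, these identities give $v^\top F=0$ and $F_Jc=0$. So $F_J$ has neither full row rank nor full column rank, and (c) yields $|J|=k$. Two further consequences of (c) are needed. First, $F_\ell c\ne0$ for $\ell\notin J$. Second, every $w$ supported in $J$ with $w^\top F=0$ is a multiple of $v$.

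*Step 5: counting.* Choose $u$ general subject to $c^\top u=0$; for $k=1$ this means $u=0$. Then all of $\mathcal W$ is invariant under $W\mapsto W_u$. Two detectors lie in the same level set exactly when $a_i-a_{i'}\in\mathbb Cc$.

If two distinct detectors in one level set share a sensor $\ell$, then $F_\ell(a_i-a_{i'})=0$ by (4). Since $a_i\ne a_{i'}$, this implies $F_\ell c=0$, so $\ell\in J$.

Now let $W\in\mathcal W$. Its components sum to zero on each level set. Within a level set, a sensor outside $J$ is read by at most one detector. Hence every $w_i$ is supported in $J$. It follows that $w_i=x_iv$, where $x_i=0$ unless $J\subseteq S_i$, and $\sum_ix_i=0$. Therefore $\dim\mathcal W\le\mu-1$. By (11), $e\le\mu-2$, which contradicts (C2). ∎

### Proof of Theorem 3

Write $G_f=D_f+R$ with $R(s)=C(sI-A)^{-1}B_f$. The function $G_f$ depends continuously on the realization, uniformly on $\overline{\mathbb C}_+$. By compactness, avoiding a closed set $Z\subseteq\mathbb C^{p\times k}$ on $\overline{\mathbb C}_0$ or on $\overline{\mathbb C}_+$ is an open condition.

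Let $Z$ be algebraic of codimension at least two, and fix $A$, $B_f$ and $C$. The matrices $D_f$ for which $G_f$ meets $Z$ have the form $F-R(s)$ with $F\in Z$. They lie in a complex algebraic set of dimension less than $pk$, which contains no open subset of $\mathbb R^{p\times k}$. Avoiding $Z$ on $\overline{\mathbb C}_+$ is therefore also a dense condition.

Since $|S_i|>k$, this applies to the set where some $E_iF$ has rank below $k$, and proves the claim about $\mathcal P_n$. Under (C2), it also applies to $Z=\Delta(\mathcal S)$ by Lemma 2. Theorem 2 then gives the first half of (ii).

Under (C1), some nonzero polynomial $\pi$ vanishes on $\Delta(\mathcal S)$. Perturb $D_f$ so that $\pi(D_f)\ne0$. The rational function $\pi(G_f(s))$ then has finitely many zeros, none at infinity. Replacing $A$ by $A-\varepsilon I$ shifts them by $-\varepsilon$. For all small $\varepsilon>0$, none lies on the imaginary axis. This proves density. If (C1) fails, every point of $\overline{\mathbb C}_+$ is a zero of the architecture. Theorem 2 now gives (i).

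Finally, suppose that (C2) fails. Then $\Delta(\mathcal S)$ contains the zero set of a nonconstant polynomial $\pi$. Choose a real matrix $D_f$ and a matrix $E$ with a single nonzero entry, equal to $1$, such that $x\mapsto\pi(D_f+xE)$ is nonconstant. After adding a real multiple of $E$ to $D_f$, this polynomial has a root $x_0$ with $\operatorname{Re}x_0>0$. Put

$$G_f(s)=D_f+\frac{\kappa}{s+1}E,$$

and pad its realization with stable states to reach order $n$. The nonconstant function $\pi(G_f(s))$ vanishes at $s_0=\kappa/x_0-1$, which has positive real part for large $\kappa>0$. By Rouché's theorem, every nearby realization also has such a zero. Intersecting this neighborhood with $\mathcal P_n$ and applying Theorem 2 proves the second half of (ii). ∎
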